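# State-Action Abstractions That Preserve Value for Every Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction paired with $\phi$-relative options can preserve value for the goals it was built for and still fail on others. We ask how large such a pair must be if it is to have no bad goal, where size is the total number of options over all abstract states. The obvious constructions have size linear in the number of states $n$. We show that in every reversible deterministic environment of bounded degree, polylogarithmic size suffices once the horizon exceeds the diameter $D$ by a logarithmic factor. Over a wide range of sizes $Q$, we determine the worst-case value loss to be

$$\Theta\left(\min\left\{1,\ (1-\gamma)D\left(1+\frac{k}{\log(2+D/k)}\right)\right\}\right),\qquad k=\frac{\log n}{\log Q}.$$

The saving requires stochastic options and disconnected abstract states. Without either one, polynomial size is necessary even on a binary tree.

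## 1 Introduction

An abstraction is most useful when it can be built once and kept as the task changes. Abel et al. (2020) combine a state abstraction $\phi$ with options that each act inside one abstract state, and give conditions under which the pair represents a near-optimal policy of a given MDP. In their multitask experiment (their Appendix B.1), the pair is held fixed while the goal moves. It helps on familiar goals, but adversarially placed goals defeat it. This suggests a question:

> *How large must a state-action abstraction be in order to have no adversarial goals?*

There are two immediate constructions. One uses a single abstract state with an option for each goal. The other keeps all states and primitive actions. Both leave an abstract $Q$-table with at least $n$ entries. Yet an abstract policy makes a separate choice in each abstract state, so a small table can express exponentially many behaviors. The difficulty is that the action at any ground state depends on just one of those choices, which is too little information to identify the goal.

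We answer the question, up to constant factors, for deterministic environments whose moves can be undone. Our options test a short fingerprint of the goal and add a mild drift when the test passes. A few states pass by mistake, and they do so on every visit. Strong drift turns those states into traps, while weak drift makes the correct route slow. Balancing the two effects gives our upper bound, and we prove that no abstraction balances them better.

Section 2 gives the definitions. Section 3 proves the matching bounds, identifies two necessary features of small abstractions, and treats hierarchies.

### 1.1 Related Work

**Options on regions.** Hauskrecht et al. (1998) and Parr (1998) build reusable sets of local policies by covering the possible values of a region's exits. Wen et al. (2020) study the related notion of exit profiles. These constructions fix the rewards inside a region. When the goal moves, Hauskrecht et al. expand the affected region back into ground states. Lobel and Parr (2024) sharpen a value loss bound for $\phi$-relative options, and Wibault et al. (2026) bound offline learning error in terms of the sizes of abstract state and option spaces. These works do not bound the size of one pair that serves every goal. We know of no earlier polylogarithmic bound on that size for general graphs.

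**Routing.** An abstract policy resembles a destination address. Tree routing has addresses of about $\log_2 n$ bits (Thorup and Zwick, 2001; Gawrychowski et al., 2021), but a router may read the whole address, which in our setting costs at least $n$ options. Our states read one symbol of the address and carry no memory. This restriction is closer to the one-probe data structures of Buhrman et al. (2002).

**Randomization against persistent errors.** Singh et al. (1994) show that stochastic memoryless policies can outperform deterministic ones when states are aliased. Hanusse et al. (2008) and Boczkowski et al. (2021) study graph search with permanently faulty advice, including walks that follow the advice only with some probability. We borrow that idea. Their errors are part of the model, whereas ours arise from compression, and our lower bound covers every way of arranging them. We also use heavy paths (Sleator and Tarjan, 1983), and the fingerprinting, collision and discrepancy arguments of communication complexity (Kushilevitz and Nisan, 1997).

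## 2 Background

Logarithms are natural unless marked otherwise. We write $H=1/(1-\gamma)$ for the horizon, and $O(\cdot)$ hides only absolute constants.

**Definition 1** (Maze): *For integers $A\ge3$ and $1\le D\le n$, an $(n,A,D)$-maze is a connected undirected graph with at most $n$ vertices, degree at most $A$, and diameter at most $D$. Its vertices are the states, and its actions are deterministic moves to neighbors.*

Each state $g$ defines a goal-based MDP, which pays reward $1$ at $g$ and then ends. If $\tau_g$ is the time of the first visit to $g$, then

$$V_g^\pi(s)=\mathbb E_s^\pi[\gamma^{\tau_g}],\qquad V_g^*(s)=\gamma^{\operatorname{dist}(s,g)}.$$

**Definition 2** (State-Action Abstraction (Abel et al., 2020)): *A state abstraction $\phi$ partitions the states into abstract states. A $\phi$-relative option belongs to one abstract state, follows a possibly stochastic Markov policy there, and terminates on leaving it. A pair $(\phi,\mathcal O_\phi)$ provides at least one such option per abstract state. An abstract policy $\mu$ selects one option in each abstract state, and so induces a Markov ground policy $\mu^\Downarrow$.*

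We call $|\mathcal O_\phi|$ the *size* of the pair. It is the number of entries in the abstract $Q$-table, and it bounds the number of abstract states.

**Definition 3** (All-Goal Value Loss): *The all-goal value loss of a pair is*

$$L(\phi,\mathcal O_\phi)=\max_g\ \min_\mu\ \big\|V_g^*-V_g^{\mu^\Downarrow}\big\|_\infty .$$

This is the value loss of Abel et al., maximized over goals. They also place the goal in its own abstract state. Doing so after $g$ is revealed changes nothing, because the episode ends there.

Value loss and hitting times control each other.

**Lemma 1.** *Fix a pair in an $(n,A,D)$-maze.*

1. *If every goal has an abstract policy with $\max_s\mathbb E_s\tau_g\le T$, then $L\le T/H$.*
2. *If $\eta:=L+D/H\le1/4$, then every goal has an abstract policy with $\max_s\mathbb E_s\tau_g\le8H\eta$.*

*Proof.* The first claim follows from $1-\gamma^t\le t/H$.

For the second, the best abstract policy for $g$ satisfies $\mathbb E_s[1-\gamma^{\tau_g}]\le L+1-\gamma^D\le\eta$ for all $s$. Let $N=\lceil H\rceil$. Since $\gamma^N\le1/2$, concavity gives $1-\gamma^t\ge\min(t,N)/(2N)$. Hence, from every state,

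$$\mathbb E_s\min(\tau_g,N)\le2N\eta,\qquad \mathbb P_s(\tau_g\ge N)\le1/2.$$

Applying the Markov property every $N$ steps gives $\mathbb E_s\tau_g\le4N\eta\le8H\eta$. □

We use one standard fact, the essential edge lemma (Aldous and Fill, 2002, Chapter 5). Suppose a walk on a finite tree chooses among incident edges in proportion to positive conductances $c(e)$. Starting from one endpoint of an edge $e$, the expected time to reach the other is

$$1+\frac{2}{c(e)}\sum_{e'}c(e'),\tag{1}$$

where $e'$ ranges over the other edges on the starting side of $e$.

## 3 Analysis: One Abstraction for All Goals

For a size budget $2\le Q\le n$, define

$$k=\frac{\log n}{\log Q},\qquad F=D+\frac{Dk}{\log(2+D/k)}.$$

**Theorem 1.** *(Main Result) There are absolute constants $c,C>0$ for which the following hold.*

*(a) If $(A\log n)^C\le Q\le n$, then every $(n,A,D)$-maze has a pair of size at most $Q$ in which every goal has an abstract policy with $\max_s\mathbb E_s\tau_g\le CF$. Hence, for all $\gamma$ simultaneously,*

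$$L(\phi,\mathcal O_\phi)\le C\min\{1,F/H\}.\tag{2}$$

*(b) If $2\le Q\le n^{1/10}$, $C\log n\le D\le\sqrt n$ and $H\ge C\log n$, then there is an $(n,3,D)$-maze in which every pair of size at most $Q$ satisfies*

$$L(\phi,\mathcal O_\phi)\ge c\min\{1,F/H\}.\tag{3}$$

Table 1 lists some special cases. A connected two-dimensional grid world with $n$ cells has diameter $\Omega(\sqrt n)$, whatever its walls. It therefore has a pair of polylogarithmic size that reaches every goal in $O(D)$ expected steps.

| Diameter $D$ | Size $Q$ | Order of $F$ |
|---|---|---|
| any | $n^{\Theta(1)}$ | $D$ |
| $n^{\Theta(1)}$ | $(\log n)^{\Theta(1)}$ | $D$ |
| $\log^2n$ | $(\log n)^{\Theta(1)}$ | $D\log n/(\log\log n)^2$ |
| $\Theta(\log n)$ | $(\log n)^{\Theta(1)}$ | $D\log n/(\log\log n\cdot\log\log\log n)$ |

Table 1: The horizon scale beyond which value is preserved for all goals.

The proof has three parts: the construction, and one lower bound for each term of $F$.

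*Proof.* (Upper bound: $\mathbb E_s\tau_g=O(F)$)

*(Parameters)* Choose a prime $q\in[Q^{1/4},2Q^{1/4}]$ and set

$$\Lambda=\lceil A\log n\rceil,\qquad K=\lceil D/\Lambda^{12}\rceil,\qquad \ell=\lfloor\log_2K\rfloor+1,$$

$$\theta=Q^{-1/10},\qquad r=\lceil40k\rceil,\qquad \beta=\min\Big\{1,\frac{\log(2+D/k)}{8r}\Big\}.$$

For $C$ large enough, the hypothesis on $Q$ gives

$$r\le\tfrac18\log n,\qquad A\theta\le\tfrac1{10},\qquad e^2A\Lambda/q\le\theta^2.$$

Also $n\le A^{D+1}\le Q^D$, so $1\le k\le D$. It follows that

$$Ar\le\Lambda,\quad \beta\ge1/\Lambda,\quad \theta^r\le n^{-4},\quad e^{\beta r}\le(2+D/k)^{1/8},\quad D/\beta=O(F).\tag{4}$$

Finally, $\ell\le1+\log_2n\le\Lambda$, and if $K\ge2$ then

$$\Lambda^{12}<D,\qquad K\le2D/\Lambda^{12}.\tag{5}$$

*(The State Abstraction)* Fix a breadth-first spanning tree, which has depth at most $D$. The options use only its edges. Order the children of each vertex by decreasing subtree size. The edge to the first child is *heavy*, and the others are *light*. Descending a light edge at least halves the subtree size, so a path from the root has at most $\log_2n$ light edges.

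The *band* of a vertex $v$ is $\lfloor\operatorname{depth}(v)/K\rfloor$. A *strand* is a maximal path of heavy edges within one band, possibly a single vertex. The strands partition the states. The *slot* of a strand consists of its band and the number of light edges above it. A path from the root meets at most one strand in each slot.

Write the position of $v$ within its band as

$$\operatorname{depth}(v)\bmod K=u(v)\,\ell+j(v),\qquad 0\le j(v)<\ell.$$

Then $u(v)<2^\ell$. For an integer $x$, let $x_j$ denote its binary digit of weight $2^j$.

Give the strands $\sigma$ distinct polynomials $f_\sigma$ of degree less than $\Lambda$ over $\mathbb F_q$, which is possible since $q^\Lambda\ge n$. Give each vertex an independent uniform seed $\xi(v)\in\mathbb F_q$. Define

$$\phi(v)=\big(\operatorname{slot}(v),\ j(v),\ \xi(v)\big).$$

*(The Options)* At a vertex $v$, an option gives the parent weight $1$ and each child $y$ a weight $w(v,y)\ge0$. It moves in proportion to these weights. At the root the parent is omitted, and the move is arbitrary if no positive weight remains.

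Every abstract state has the option *retreat*, which gives all children weight $0$. It also has one option for each fingerprint $z\in\mathbb F_q$ and each instruction below. At a vertex $v$ in strand $\sigma$, this option retreats if $f_\sigma(\xi(v))\ne z$, and otherwise follows its instruction.

- $\mathrm{go}(a)$, for $1\le a\le A$: child number $a$, if present, has weight $e^\beta$. Other children have weight $0$.
- $\mathrm{seek}(b)$, for $b\in\{0,1\}$: light children have weight $1$, and the heavy child has weight

$$\exp\Big(\frac{2^{j(v)}}{\Lambda2^\ell}\big(b-u(v)_{j(v)}\big)\Big).$$

All weights are at most $e^\beta$. There are at most $(\Lambda^{12}+1)\Lambda^2q$ abstract states, each with $1+(A+2)q$ options. The size is thus $O(\Lambda^{15}\sqrt Q)$, which is at most $Q$ for $C$ large enough.

*(The Abstract Policy)* Fix a goal $g$, and let $P$ be the tree path from the root to $g$. Call a band *busy* if $K\ge2$ and the band contains either $g$ or the upper endpoint of a light edge of $P$.

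Consider an abstract state with a given slot, index $j$ and seed $\xi$. If $P$ misses the slot, $\mu_g$ selects retreat. When $K=1$, it also selects retreat in the slot of $g$. Otherwise, let $\sigma$ be the strand in which $P$ meets the slot. Then $\mu_g$ selects the fingerprint $f_\sigma(\xi)$ and the following instruction.

- If the band is not busy, $P$ takes the same child number $a$ at each of its vertices in the band. The instruction is $\mathrm{go}(a)$.
- If the band is busy, let $x$ be the value of $u$ at the last vertex of $P$ in $\sigma$. The instruction is $\mathrm{seek}(x_j)$, and we call $\sigma$ a *seek strand*.

There are at most $2\Lambda$ seek strands. Indeed, at most $\Lambda$ strands contain $g$ or are left by a light edge of $P$. Every busy band contains one of these, and $P$ meets at most one further strand in that band.

The *core* $W$ is the union of the strands that $P$ meets. It is a subtree consisting of $P$ and the tails of seek strands that continue past $P$. A vertex outside $W$ is *fooled* if its option tests a fingerprint and the test passes. All other vertices outside $W$ retreat. Distinct polynomials agree on fewer than $\Lambda$ points, so for fixed $g$ the vertices are fooled independently, each with probability at most $\Lambda/q$. A *cluster* is a connected component of fooled vertices in the tree.

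*(Clusters Are Small and Rare)* For a start $s$, let $N_h$ count the clusters of size at least $h$ that meet the path from the root to $s$. We claim that with probability at least $1-1/n$,

$$N_h<\max\{D\theta^h,\ r/h\}\qquad\text{for all } s,\ g \text{ and } 1\le h\le r.\tag{6}$$

Each such cluster has its top vertex on the path. There are at most $\binom{Ah}{h-1}\le(eA)^h$ subtrees of size $h$ with a given top vertex. Let $i$ be the ceiling of the right side of (6). If $N_h\ge i$, then $i$ disjoint such subtrees are entirely fooled. Therefore

$$\mathbb P(N_h\ge i)\le\Big(\frac{eD}{i}\Big)^i\Big(\frac{eA\Lambda}{q}\Big)^{hi}\le\Big(\frac{e^2A\Lambda}{q\theta}\Big)^{hi}\le\theta^{hi}\le n^{-4}.$$

A union bound proves the claim. Fix seeds satisfying (6). Taking $h=r$ shows that, for every goal, every cluster has fewer than $r$ vertices.

*(Reaching the Core)* For $v\notin W$, define recursively

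$$Z(v)=1+\sum_{y\text{ child of }v}w(v,y)Z(y).$$

Conditioning on the first step shows that the expected time from $v$ to its parent is $2Z(v)-1$. If $v$ is not fooled, then $Z(v)=1$.

Let $A'=1$ if $K=1$, and $A'=A$ otherwise. Under $\mu_g$, each vertex has at most $A'$ children of positive weight. If $v$ lies in a cluster of size $h$, expanding the recursion gives at most $1+A'h$ nonzero terms, each a product of at most $h$ weights. Thus

$$Z(v)\le(1+A'h)e^{\beta h}.\tag{7}$$

Such a cluster adds at most $4A'G(h)$ to the expected time to climb from $s$ to $W$, where $G(h)=h^2e^{\beta h}$. Since $G(h)-G(h-1)\le G'(h)\le2he^{2\beta h}$, that time is at most

$$D+8A'\sum_{h<r}N_h\,he^{2\beta h}=O\big(D+A'r^2e^{2\beta r}\big),\tag{8}$$

by (6), $\beta\le1$ and $A\theta\le1/10$.

If $K=1$, the last term is $O(k^2(2+D/k)^{1/4})$. This is $O(Dk/\log(2+D/k))$ because $D/k\ge1$. If $K\ge2$, the last term is at most $\Lambda^2(2+D)^{1/4}=O(D)$ by (5). In both cases the walk reaches $W$ in $O(F)$ expected steps.

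*(A Potential on the Core)* Attach a dummy parent to the root, from which the walk returns at once. This can only increase hitting times. Let $c(v)$ be the product of the weights from the root to $v$. Started in $W$, the walk is the conductance walk in which the edge above $v$ has conductance $c(v)$. Edges of conductance zero are never used and can be deleted.

Consider a seek strand with target $x$. Over $\ell$ consecutive positions sharing a value of $u$, the logarithms of the heavy weights sum to

$$\frac1{\Lambda2^\ell}\sum_{j<\ell}2^j(x_j-u_j)=\frac{x-u}{\Lambda2^\ell}.$$

So although each vertex reads only one bit of $x$, together they drift toward $x$. An incomplete group contributes at most $1/\Lambda$ in absolute value. Moreover,

$$\sum_{u'=0}^{u-1}(x-u')=\frac{x(x+1)-(x-u)^2-(x-u)}2,\qquad |x-u|\le2^\ell.$$

Put $\rho=\Lambda2^{\ell+1}\le4K\Lambda$. Summing over positions from the top of the band shows that, along the strand,

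$$\log c(v)=\text{constant}-\frac{(u(v)-x)^2}{\rho}+\operatorname{err}(v),\qquad|\operatorname{err}(v)|\le\frac2\Lambda.\tag{9}$$

An edge by which $P$ leaves a seek strand has weight exactly $1$, since it is either light or starts at a vertex with $u=x$.

Define a potential $U$ on $W$, starting from $U(\text{root})=0$. Down an edge from a go vertex, $U$ increases by $\beta$. Down an edge leaving a seek strand, it is unchanged. Within a seek strand, it has the increments of $-(u-x)^2/\rho$. Then

$$|\log c(v)-U(v)|\le8\quad\text{on }W,\tag{10}$$

because each of the at most $2\Lambda$ seek strands contributes an error of at most $4/\Lambda$.

The potential *never decreases along an edge of $W$ directed toward $g$*. This is immediate except within a seek strand. There, $u\le x$ on $P$ and $u\ge x$ on the tail, so moving toward $g$ never increases $|u-x|$.

*(Crossing the Core)* For $v\in W$, set

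$$\omega(v)=1+\sum_{y\notin W,\ y\text{ child of }v}w(v,y)Z(y).$$

Then $c(v)\omega(v)$ is the total conductance of the edge above $v$ and of all branches outside $W$ that hang from $v$.

Let $s\in W$, and consider an edge on the path from $s$ to $g$, with lower endpoint $v$. By (1), its expected crossing time is at most $2\sum_y\omega(y)c(y)/c(v)$, summed over those $y\in W$ whose path to $g$ contains $v$. Every such $y$ has $U(y)\le U(v)$.

Let $M_i$ be the sum of $\omega(v)$ over all $v\in W$ with $\lfloor U(v)\rfloor=i$. Using (10), $\omega\ge1$, and then Cauchy–Schwarz for each value of $i-i'$,

$$\mathbb E_s\tau_g\le2e^{16}\sum_{\substack{v,y\in W\\U(y)\le U(v)}}\omega(y)e^{U(y)-U(v)}\le2e^{17}\sum_{i'\le i}M_iM_{i'}e^{i'-i}=O\big(\|M\|_2^2\big).\tag{11}$$

We bound $\|M\|_2$ by splitting $W$ into parts and applying the triangle inequality.

The vertices of $W$ outside seek strands lie on $P$ and have $\omega=1$. There are at most $D+1$ of them, and their potentials are at least $\beta$ apart. Each level $i$ therefore holds at most $2/\beta$ of them, and their contribution has norm $O(\sqrt{D/\beta})$.

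Now consider one seek strand, so that $K\ge2$. By (4) and (7), its vertices have $\omega=O(\Lambda^2e^{\beta r})$. If a vertex is not in the last $r$ depths of its band, the clusters hanging from it stay inside that band. They use only seek weights, which are at most $e^{1/\Lambda}$. The factor $e^{\beta h}$ in (7) can then be replaced by $e^{r/\Lambda}\le e$, giving $\omega=O(\Lambda^2)$.

Let $n_i$ count the strand's vertices at level $i$. Each value of $|u-x|$ occurs at most $2\ell$ times. For each integer $a\ge1$, at most $1+\rho/a$ integers $a'\in[0,a]$ satisfy $a^2-a'^2<\rho$. Counting pairs of vertices at a common level gives

$$\sum_in_i^2\le8\ell^2\Big(K+\sum_{1\le a<K}\frac\rho a\Big)=O(K\Lambda^4).$$

The strand's contribution therefore has norm $O(\Lambda^4\sqrt K+r\Lambda^2e^{\beta r})$. By (4) and (5), all seek strands together contribute

$$O\big(\Lambda^5\sqrt K+\Lambda^4e^{\beta r}\big)=O\big(\sqrt D+D^{1/3}D^{1/8}\big)=O(\sqrt D).$$

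Hence (11) is $O(D/\beta)=O(F)$. Adding (8) bounds the hitting time from every start. Lemma 1 and $L\le1$ then give (2). □

.....

In the next two proofs, the hypotheses of (b) with $C$ large ensure that $n$ is large. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

*Proof.* (Lower bound: $L\ge c_1\min\{1,D/H\}$)

We build corridors in which a small pair cannot tell which direction is better.

Let $N$ be a power of two with $4Q^2\le N<8Q^2$. Let $X\in\{\pm1\}^{N\times N}$ be a Hadamard matrix, whose operator norm is $\sqrt N$. Set $m=\lfloor\min(D,H)/48\rfloor$, so that $m\ge2\log_2N$.

For each row $i$, create a corridor with $m$ interior vertices and ends $i^{+1}$ and $i^{-1}$. For each column $g$, create a goal vertex. Make each corridor end the root of a complete binary tree with leaves indexed by columns. Make each goal the root of a complete binary tree with leaves indexed by rows. For each $(i,g)$, add a *link*: a path of length $10m$ from leaf $g$ of the tree at $i^{X(i,g)}$ to leaf $i$ of the tree at $g$.

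This graph has degree at most $3$ and $O(N^2m)=O(n^{9/10})$ vertices. Every vertex is within $11m$ of a corridor, and every corridor vertex is within $13m$ of every goal. The diameter is therefore at most $48m\le D$.

Fix a pair of size at most $Q$ and any abstract policies $\mu_g$. At interior position $t$ of corridor $i$, let $b_t(i,g)$ be the probability under $\mu_g$ of moving toward $i^{+1}$, minus the probability of moving toward $i^{-1}$. Then

$$b_t(i,g)=\sum_{o\in\mathcal O_\phi}a_{t,o}(i)\,\mathbf 1[\mu_g\text{ selects }o].$$

Here $a_{t,o}(i)\in[-1,1]$ is the corresponding difference for option $o$, taken to be zero if the vertex is outside the abstract state of $o$. Applying the operator norm bound to each term,

$$\frac1{N^2}\sum_{i,g}X(i,g)\,b_t(i,g)\le\frac Q{\sqrt N}\le\frac12.$$

Call a move *wrong* if it leads away from $i^{X(i,g)}$. At each position, the probability of a wrong move averages at least $1/4$ over $(i,g)$. So for some $(i,g)$ these probabilities sum to at least $m/4$ along the corridor.

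Start at $s=i^{-X(i,g)}$, and let $d=\operatorname{dist}(s,g)\le13m$. A route from $s$ to $g$ that omits an edge of corridor $i$ must traverse at least three links, so its length is at least $30m\ge d+m$. In particular, the corridor lies on a shortest path, and each wrong move increases the distance to $g$.

Sample in advance the first move out of each interior vertex of the corridor, and let $Y\le m$ count the wrong ones. Then $\mathbb EY\ge m/4$. A walk to $g$ either omits a corridor edge or executes all these moves, so $\tau_g\ge d+Y$ in both cases. By concavity and $m\le H/48$,

$$V_g^*(s)-V_g^{\mu_g^\Downarrow}(s)\ge\gamma^d\,\mathbb E[1-\gamma^Y]\ge\frac{\gamma^{13m}(1-\gamma^m)}4\ge\frac m{12H}.\tag{12}$$

□

.....

*Proof.* (Lower bound: the second term of $F$)

If $k<4$, then $F=O(D)$ and (12) already proves (3). Assume $k\ge4$. We show that many stretches of a corridor must be crossed in both directions by the same options.

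*(The Maze)* Take a complete binary tree with $N$ leaves, where $n^{1/3}\le N<2n^{1/3}$. Attach to leaf $i$ a path, or *leg*, of length $m=\lfloor D/4\rfloor$ ending at a goal $g_i$. This is an $(n,3,D)$-maze.

Suppose that a pair of size at most $Q$ has abstract policies $\mu_i$ with $\max_s\mathbb E_s\tau_{g_i}\le T$. We will show that

$$T\ge c_2\,\frac{Dk}{\log(2+D/k)}.\tag{13}$$

*(Shared Windows)* Let $h=\lfloor k/4\rfloor$, so that $k/8\le h\le m-1$ and $Q^h\le n^{1/4}<N/2$. Among the interior positions of a leg, mark $J=\lfloor(m-1)/h\rfloor$ disjoint windows of $h$ consecutive positions. Use the same positions on every leg.

The *signature* of leg $i$ in a window is the list of options that $\mu_i$ selects at those $h$ vertices of leg $i$. In each window, at most $Q^h<N/2$ legs have a signature shared by no other leg. Hence some leg $i$ shares its signature in at least $J/2$ windows.

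Fix one of these windows, shared with a leg $i'\ne i$. Each option belongs to exactly one abstract state, so $\mu_{i'}$ selects the same options as $\mu_i$ at the window's vertices *on leg $i$*. But $\mu_i$ must cross this window outward, while $\mu_{i'}$, started at $g_i$, must cross it inward.

*(A Shared Window Is Slow)* Number the window's vertices $1,\dots,h$ in the outward direction, and let edge $t$ be the edge leading outward from vertex $t$. Let $p_t$ be the common probability of an outward move at $t$. Both crossing times are finite, so $0<p_t<1$. Set

$$U_1=0,\qquad U_t-U_{t-1}=\log\frac{p_t}{1-p_t}.$$

Let $T_t^+$ be the expected time to cross edge $t$ outward under $\mu_i$. Let $T_t^-$ be the expected time to cross it inward under $\mu_{i'}$. Both are at least $1$. Conditioning on the first step gives

$$T_t^+\ge1+e^{U_{t-1}-U_t}T_{t-1}^+\quad(t>1),\qquad T_t^-\ge1+e^{U_{t+1}-U_t}T_{t+1}^-\quad(t<h).$$

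By induction,

$$T_t^+\ge\sum_{t'\le t}e^{U_{t'}-U_t},\qquad T_t^-\ge\sum_{t'\ge t}e^{U_{t'}-U_t}.\tag{14}$$

Each of $\sum_tT_t^+$ and $\sum_tT_t^-$ is at most $T$. Together with $e^y+e^{-y}\ge2$, this yields

$$h^2\le\sum_{t,t'}e^{U_{t'}-U_t}\le2T,\qquad \sum_{t,t'}e^{|U_{t'}-U_t|}\le4T.$$

Put $\Delta=\log(8T/h^2)\ge1$. Some $t$ has $\sum_{t'}e^{|U_{t'}-U_t|}\le4T/h$. By Markov's inequality, at least $h/2$ of the values $U_{t'}$ lie within $\Delta$ of this $U_t$.

Partition that range into at most $3\Delta$ intervals of length at most $1$. By Cauchy–Schwarz, at least $h^2/(12\Delta)$ ordered pairs of indices have their values in a common interval. At least half of these pairs occur in the outward sums of (14), where each contributes at least $1/e$. Thus

$$\sum_tT_t^+\ge\frac{h^2}{24e\Delta}.$$

*(Summing the Windows)* Expected outward crossing times add along leg $i$, and their total is at most $T$. Summing over the shared windows gives $T\Delta\ge c_3Dh$.

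With $y=8T/h^2$, this reads $y\log y\ge8c_3D/h$. Either $y\ge2+D/h$ or $\log y\le\log(2+D/h)$. In both cases,

$$y\ge c_4\,\frac{D/h}{\log(2+D/h)}.$$

Since $k/8\le h\le k/4$, this proves (13).

By Lemma 1, every pair of size at most $Q$ in this maze therefore has

$$L\ge B-\frac DH,\qquad B:=\min\Big\{\frac14,\ \frac{c_2Dk}{8H\log(2+D/k)}\Big\}.$$

If $D/H\le B/2$, this proves (3). Otherwise $\min\{1,F/H\}=O(\min\{1,D/H\})$, and the maze of the previous proof gives (3). □

.....

### 3.1 Necessary Features of a Small Abstraction

Our options randomize even though the environment is deterministic and fully observed. Our abstract states are also scattered across the maze, unlike the usual rooms. Neither feature can be removed.

**Theorem 2.** *Consider the complete binary tree with $N\ge2$ leaves and diameter $D=2\log_2N$, and a pair of size $Q$.*

1. *If all options are deterministic and $Q<N$, then $L\ge\gamma^D$.*
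2. *If every abstract state induces a connected subgraph, then $L\ge\gamma^D-2Q^2H/N$.*

*Proof.* For each leaf $g$, let $\mu_g$ be a best abstract policy.

*(Deterministic Options)* Let $o_g$ be the option that $\mu_g$ selects at the parent of $g$. Since $Q<N$, two distinct leaves have $o_g=o_{g'}$. Then $\mu_{g'}$ also selects $o_g$ at the parent of $g$.

If this option does not move from that parent to $g$, then $\mu_g$ never reaches $g$ from there. If it does, then $\mu_{g'}$, started at $g$, alternates between $g$ and its parent forever. Either way, some start and goal have value $0$ and optimal value at least $\gamma^D$.

*(Connected Abstract States)* We may assume $2Q\le N$, since otherwise the bound is negative. At most $Q-1$ edges join different abstract states. So one of the subtrees rooted at depth $\lceil\log_2Q\rceil$ lies inside a single abstract state. This subtree has at least $N/(2Q)$ leaves. At least $N/(2Q^2)$ of them have policies that select the same option there.

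Start at the subtree's root. Replace each excursion out of the subtree by one step that stays at that root, which can only shorten hitting times. The resulting chain is the same for all these goals. It visits at most one of them at each time, so their values sum to at most $\sum_t\gamma^t=H$. One of them therefore has value at most $2Q^2H/N$. □

For example, take $H=\log^3N$. Theorem 1 gives a pair of polylogarithmic size whose loss tends to zero. Even loss $1/2$ requires size at least $N$ with deterministic options, and size $\Omega(\sqrt{N/\log^3N})$ with connected abstract states.

.....

### 3.2 Hierarchical Analysis

Adding levels of abstraction does not avoid the lower bound.

**Remark 1.** *Consider a hierarchy of $\phi$-relative options over nested state abstractions, in which options above the first level choose deterministically among those one level down. Theorem 1(b) applies to it, with $Q$ bounding only the number of top-level options.*

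*Proof.* By induction on the level, each option determines a Markov policy on the ground states beneath its abstract state. The top level is thus a pair in the sense of Definition 2, and it represents the same ground policies as the hierarchy. □

## 4 Discussion

A single abstraction of polylogarithmic size can serve every goal in any bounded-degree maze, provided the horizon is long compared with $F$. In the worst case that condition is necessary. The construction runs in randomized polynomial time and needs neither the goal nor the discount factor.

These results concern representation. Size counts the choices available to the abstract agent, and the options themselves still use information about each ground state. A small table also does not make an unknown goal easy to find. We have made no attempt to optimize the constants, which are large.

The upper bound relies on being able to undo a mistaken step. We do not know whether polylogarithmic size is possible, with hitting times polynomial in $D$ and $\log n$, for strongly connected directed graphs or for communicating stochastic MDPs.
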